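# The Computational Price of Securing the Value in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who knows a zero-sum matrix game can secure its value against any opponent by solving a linear program. We ask what remains of this guarantee when the matrix is unknown, changes over time, and is seen only through the player's own loss vectors. Let $P$ bound the path-length of the equilibria, $S$ the path-length of the matrices, and $W$ their total deviation from their mean. We show that the best cumulative excess loss over the game values that a polynomial-time player can guarantee in $T$ rounds is

$$\min\{\sqrt{SP}+P,\;W,\;\sqrt{TS}\},$$

up to factors polynomial in the game size and $\log T$. One parameter-free algorithm attains this rate against every opponent. The lower bound assumes pseudorandom functions computable by polynomial-size formulas, which exist if factoring Blum integers is hard. The barrier is computational: the rate drops to $\min\{\sqrt{SP},S\}$ with unlimited time, and also in polynomial time if the opponent's strategy is revealed after each round. In particular, when the matrix moves by at most one unit in total, polylogarithmic regret is possible, yet the best rate for efficient players is $\sqrt T$.

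## 1 Introduction

Repeated play of a fixed zero-sum game is the standard example of tractable learning in games. A no-regret player secures the value of the game against any opponent (Freund and Schapire, 1999). Two players who run suitable algorithms together converge much faster (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015; Cai et al., 2025).

For games that change over time, Zhang, Zhao, Luo and Zhou (2022), henceforth ZZLZ, proposed comparing the cumulative payoff with the sum of the values of the stage games. They called the difference *dynamic NE-regret* and bounded it by

$$\tilde O\big(\min\{\sqrt{(1+V_T)(1+P_T)}+P_T,\;1+W_T\}\big),\tag{1}$$

where $P_T,V_T,W_T$ measure non-stationarity (Section 3.2). They left the tightness of their bounds open.

Bound (1) requires both players to follow the prescribed algorithms. The value of a game, however, is what a player can obtain without her opponent's cooperation. Against an arbitrary opponent, standard tools give $\sqrt{T(1+P_T)}$ (L. Zhang et al., 2018). Restarting as in Besbes et al. (2015) gives $\sqrt T+T^{2/3}S_T^{1/3}$, where $S_T$ is the path-length of the matrices. We therefore ask how closely one player, acting alone, can secure the moving value.

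The answer depends on her computational power. Our main contribution is the minimax rate for polynomial-time players, shown in the first row of Table 1. Its comparison with (1) has three parts.

- The term $1+W_T$ can be achieved without cooperation.
- The second-order variation $V_T$ must be replaced by the first-order variation $S_T$, even in $2\times2$ games.
- The additive $P_T$ and the dependence on $W_T$ are necessary for efficient players, although they can be removed with unlimited computation.

The hard instances are mild. The value is always zero, only one column of the matrix moves, and all feedback is noiseless.

**Table 1.** Minimax one-sided dynamic NE-regret against an arbitrary opponent, for budgets $1\le P\le T$ and $1\le S\le W\le T$. Factors polynomial in the game size and $\log T$ are omitted. Only the lower bound in the first row uses a hardness assumption.

| Running time | Feedback | Minimax rate | $S=1$, $P=W=T$ | Results |
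|---|---|---|---|---|
| polynomial | own loss vector | $\min\{\sqrt{SP}+P,W,\sqrt{TS}\}$ | $\sqrt T$ | Theorems 3, 6 |
| polynomial | also the opponent's strategy | $\min\{\sqrt{SP},S\}$ | $1$ | Theorem 8 |
| unlimited | own loss vector | $\min\{\sqrt{SP},S\}$ | $1$ | Theorem 8 |

**Techniques.** ZZLZ bound dynamic regret by the variation of the loss vectors. A hostile opponent can make this variation linear in $T$ even in a fixed game. We bound dynamic regret by the variation of the *comparator's own loss*. Apart from changes in the game, the opponent can vary the loss of a minimax strategy only by conceding payoff, and this concession pays for the regret. We obtain the new bound efficiently by perturbing a work function.

For the lower bound, we hide a Boolean formula in the fixed columns of the game. One slowly moving column presents inputs to the formula. To avoid paying that column, the player must bet on the formula's output. The opponent punishes a wrong bet with a mixture of hidden columns whose loss vector reveals nothing beyond that output.

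**Related Work.** Cardoso et al. (2019) studied time-varying matrix games with a different benchmark. Anagnostides et al. (2023) and Vyas and Bullins (2026) extend the line of ZZLZ with both players following prescribed algorithms. Regret against the value of a *fixed* game with an arbitrary opponent is studied by O'Donoghue et al. (2021), Maiti et al. (2023) and Y. Zhang (2026), and in Markov games by Tian et al. (2021) and J. Liu et al. (2026). Known computational barriers concern Markov games (Q. Liu et al., 2022), general-sum equilibria (Anagnostides et al., 2024), or running time sublinear in the number of actions (Hazan and Koren, 2016). Our barrier applies to zero-sum matrix games and to every polynomial running time.

Our base-learner combines the work function (Borodin et al., 1992), its functional Steiner point (Sellke, 2020), and the perturbations of Kalai and Vempala (2005). Comparator-dependent variation bounds for expert advice appear in Steinhardt and Liang (2014) and Chen et al. (2021). Our aggregation uses their correction terms, together with skewed priors (Even-Dar et al., 2008), fixed share (Herbster and Warmuth, 1998) and chaining (Cesa-Bianchi et al., 2017). Encoding Horn clauses by linear inequalities goes back to Dobkin et al. (1979). Deriving hardness of learning from cryptography follows the tradition of Kearns and Valiant (1994).

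**Organization.** Sections 2 and 3 give the model and the measures. Section 4 describes the algorithm, Section 5 states the results, and Section 6 discusses their limits. The appendices complete the proofs.

## 2 Problem Setup and Notations

We use the protocol of ZZLZ, with $m,n,T\ge2$ known. In round $t$, the player chooses $x_t$ in the probability simplex $\Delta_m$. The environment chooses $A_t\in[-1,1]^{m\times n}$, and the opponent chooses $y_t\in\Delta_n$. The player observes only $g_t=A_ty_t$ and loses $\langle x_t,g_t\rangle$.

Our upper bounds allow $A_t$ and $y_t$ to depend on everything so far, including $x_t$. Our lower bounds use sequences $(A_t,y_t)_{t\le T}$ fixed in advance, which we call *instances*. A player may be randomized. She is *efficient* if her running time is polynomial in $m,n,T$ and the bit length of her observations.

**Notations.** We write $\|A\|=\max_{i,j}|A_{ij}|$, $v(A)=\min_x\max_y x^\top Ay$ and $v_t=v(A_t)$. Note that $|v(A)-v(B)|\le\|A-B\|$. We set $g_0=0$, $h_t=g_t-g_{t-1}$ and $J=\lceil\log_2T\rceil$. For $u_1,\dots,u_T\in\Delta_m$, let $P_T^u=\sum_{t\ge2}\|u_t-u_{t-1}\|_1$. The notation $\tilde O$ hides factors polynomial in $m,n,\log T$, while $O$ hides only absolute constants.

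## 3 What Should One Player Guarantee?

### 3.1 Performance Measure

We study the *one-sided dynamic NE-regret*

$$R_T=\sum_{t=1}^T\big(\langle x_t,g_t\rangle-v_t\big).$$

The measure of ZZLZ is $|R_T|$. One player can control only one sign, since her opponent may choose to lose. The opponent's one-sided regret is $-R_T$.

Suppose the matrices are fixed in advance and each player guarantees one-sided regret at most $r$. Then $|R_T|\le r$, and neither player can gain more than $2r$ by switching to another algorithm. One-sided guarantees thus also give the players a reason to follow their algorithms.

### 3.2 Non-stationarity Measures

The measures of ZZLZ are

$$P_T=\min\sum_{t\ge2}\big(\|x_t^*-x_{t-1}^*\|_1+\|y_t^*-y_{t-1}^*\|_1\big),\qquad V_T=\sum_{t\ge2}\|A_t-A_{t-1}\|^2,\qquad W_T=\sum_t\|A_t-\bar A\|.$$

Here the minimum is over Nash equilibria $(x_t^*,y_t^*)$ of $A_t$, and $\bar A$ is the average matrix. We also use

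$$S_T=\sum_{t\ge2}\|A_t-A_{t-1}\|\le\min\{2W_T,\sqrt{TV_T}\}.$$

A *budget* is a triple of integers with $1\le P\le T$ and $1\le S\le W\le T$. Since $S_T\le2W_T$, the restriction $S\le W$ loses only constants. An instance is *within budget* if

$$P_T\le P,\qquad W_T\le W,\qquad \|A_t-A_{t-1}\|\le S/T\ \text{ for all }t\ge2.$$

Such an instance has $S_T\le S$ and $V_T\le S^2/T$, so our lower bounds also cover budgets on $V_T$. Finally, define

$$\mathcal R_{\rm poly}(P,S,W)=\min\{\sqrt{SP}+P,\,W,\,\sqrt{TS}\},\qquad \mathcal R_*(P,S)=\min\{\sqrt{SP},\,S\}.$$

## 4 Proposed Algorithm

The algorithm is designed around the following property, which takes the place of the DRVU property of ZZLZ.

**Definition 1 (DRVC Property).** An algorithm has *Dynamic Regret bounded by Variation of the Comparator's loss* with parameter $\alpha\ge1$ if, for all loss vectors in $[-1,1]^m$, all $u_1,\dots,u_T\in\Delta_m$ and all $\lambda\in(0,\frac12]$,

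$$\sum_{t=1}^T\langle x_t-u_t,g_t\rangle\le\frac{\alpha(1+P_T^u)}{\lambda}+\lambda\sum_{t=1}^T|\langle u_t,h_t\rangle|.$$

The last term can vanish even when every coordinate of $h_t$ is large. This happens, for example, when $u_t$ is the equilibrium of matching pennies.

We build one base-learner for each dyadic $\lambda$ and then combine them. All components share the following interface.

**Definition 2 (Advisor).** Before round $t$, an *advisor* announces a strategy $x_t\in\Delta_m$ and a forecast $c_t\in\mathbb R$. After the round, it reports a charge $\ell_t$ and an error $\varepsilon_t$ with

$$\langle x_t,g_t\rangle\le\ell_t,\qquad|\ell_t-c_t|\le\varepsilon_t\le2.$$

Its penalized loss is $L_\lambda=\sum_t(\ell_t+\lambda\varepsilon_t)$.

### 4.1 Base-learners

Fix $\lambda\in(0,\frac12]$. Let $\sigma=12m/\lambda$, $M=\sigma\ln(m\sigma T)$ and $\phi_t(u)=\langle u,g_t\rangle+\lambda|\langle u,h_t\rangle|$. The *work function* is the cost of the cheapest comparator path ending at $x$:

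$$F_t(x)=\min_{u_1,\dots,u_t\in\Delta_m,\ u_t=x}\ \sum_{s<t}\phi_s(u_s)+M\sum_{s=2}^t\|u_s-u_{s-1}\|_1.$$

Let $\xi\in\mathbb R^m$ have density proportional to $e^{-\|\xi\|_1/\sigma}$, and put

$$G_t(\xi)=\min_{x\in\Delta_m}\{F_t(x)+\langle x,g_{t-1}+\xi\rangle\}.$$

This is a linear program with $O(mt)$ variables. Let $X_t(\xi)$ be its lexicographically smallest minimizer $x$. The base-learner $\mathcal B(\lambda)$ is the advisor

$$x_t=\mathbb E[X_t(\xi)],\qquad c_t=\langle x_t,g_{t-1}\rangle,\qquad\ell_t=\langle x_t,g_t\rangle,\qquad\varepsilon_t=|\langle x_t,h_t\rangle|.$$

The expectation is estimated by sampling (Appendix A.3).

### 4.2 Meta-algorithm

The operation $\mathrm{Mix}(\pi,\eta,\lambda,\gamma)$ merges several advisors, indexed by $i$, into one. It starts with weights $w_1=\pi$. In round $t$ it forms the distribution

$$q_{t,i}\propto w_{t,i}e^{-\eta c_{t,i}},$$

and its four outputs $x_t,c_t,\ell_t,\varepsilon_t$ are the $q_t$-averages of those of the advisors. It then updates

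$$w'_{t,i}\propto w_{t,i}e^{-\eta(\ell_{t,i}+\lambda\varepsilon_{t,i})},\qquad w_{t+1}=(1-\gamma)w'_t+\gamma\pi.$$

Averaging preserves the conditions of Definition 2, so the result is again an advisor.

> **Algorithm 1**
>
> **Input:** a default advisor $\mathcal M_0$, which is $\mathcal B(1/2)$ unless stated otherwise.
>
> **Initialize:** for $j=1,\dots,J$, let $\lambda_j=2^{-j}$. Let $\mathcal M_j$ be $\mathrm{Mix}\big((1-\lambda_j,\lambda_j),\ \lambda_j/64,\ \lambda_j/2,\ 0\big)$ applied to the pair $(\mathcal M_{j-1},\mathcal B(\lambda_j))$.
>
> **For** $t=1,\dots,T$: play the strategy announced by $\mathcal M_J$, observe $g_t$, and update all advisors.

The algorithm needs no knowledge of the non-stationarity measures. With the standard default advisor it does not use $n$ either.

## 5 Theoretical Guarantees and Analysis

### 5.1 Performance Guarantees

We begin with the guarantee of the efficient algorithm.

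**Theorem 3 (Polynomial-Time Upper Bound).** Algorithm 1 has an efficient implementation for which, against any environment and opponent, with probability at least $1-1/T$,

$$R_T\le O(m\log(mT))\cdot\mathcal R_{\rm poly}(1+P_T,\,1+S_T,\,1+W_T).$$

On the same event, its regret against the best fixed strategy is $O(\sqrt{mT\log(mT)})$.

The term $\sqrt{SP}$ depends on the matrices only through their values. This gives the following corollary of the proof.

**Corollary 4.** If $v_t$ is constant, as in a sequence of symmetric games, then on the same event $R_T=O(m(1+P_T)\log(mT))$, however much the matrices vary. In a fixed game, $R_T=O(m\log(mT))$.

The matching lower bound rests on a standard assumption. A *formula* is a binary tree of AND and OR gates with literals at its leaves.

**Assumption 5.** There are a polynomial $p$ and distributions $\mathcal F_N$ on functions $\{0,1\}^N\to\{0,1\}$ with two properties. Every function in the support has a formula with at most $p(N)$ nodes. No family of polynomial-size oracle circuits distinguishes $f\sim\mathcal F_N$ from a uniformly random function with non-negligible advantage.

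Naor and Reingold (2004) construct pseudorandom functions in $\mathsf{TC}^0$, and hence with polynomial-size formulas. They do so under either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers. Either assumption, taken against polynomial-size circuits, implies Assumption 5.

**Theorem 6 (Polynomial-Time Lower Bound).** Suppose Assumption 5 holds. Let $Q=2N+p(N)+1$, $m=2Q$ and $n=7Q$. Fix an efficient player and a polynomially bounded horizon $T=T(N)$. For all large $N$ and every budget, there is an $m\times n$ instance within budget on which

$$\mathbb E[R_T]\ge\frac{\mathcal R_{\rm poly}(P,S,W)}{24m^3}.$$

This holds even if the player is told the budget.

The same construction shows, with no assumption, that Theorem 3 has the best rate among bounds that do not depend on the opponent's number of actions.

**Theorem 7 (Opponents with Many Actions).** Let $m=4J+2$ and $n=T+m+2$. For every player, efficient or not, and every budget, some $m\times n$ instance within budget has $\mathbb E[R_T]\ge\mathcal R_{\rm poly}(P,S,W)/(24m^3)$.

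The last theorem locates the barrier. It is present only when the player's time is limited and the opponent's strategy is hidden.

**Theorem 8 (Stronger Players).** With a suitable default advisor, Algorithm 1 ensures

$$R_T=\tilde O\big(\mathcal R_*(1+P_T,1+S_T)\big)$$

with probability at least $1-1/T$, in each of two cases:

1. the player is efficient and observes $y_t$ after each round;
2. the player observes only $g_t$ and has unlimited time.

Conversely, for all $m,n\ge2$, every budget and every player, even one with both advantages, some instance within budget has $\mathbb E[R_T]\ge\mathcal R_*(P,S)/12$.

Take $P=1$ and $S=W=\lfloor\sqrt T\rfloor$ in the converse. Then $P_T,V_T\le1$ and the regret is $\Omega(T^{1/4})$, whereas (1) is $\tilde O(1)$. So (1) itself cannot hold against an arbitrary opponent.

Next take $S=1$ and $P=W=T$ in Theorem 6, with $T$ a large power of $m$. Together with Theorem 8, this gives the gap.

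**Corollary 9.** On instances with $S_T\le1$, regret $\mathrm{poly}(m,n,\log T)$ is achievable. Under Assumption 5, no efficient player achieves expected regret $\mathrm{poly}(m,n)\,T^{1/2-\epsilon}$ on these instances, for any $\epsilon>0$.

### 5.2 Key Ideas for Analysis

All three terms in Theorem 3 come from one lemma.

**Lemma 10.** Suppose DRVC holds with parameter $\alpha$. Let $u_t\in\Delta_m$ and $\theta_t\in\mathbb R$ satisfy $\langle u_t,g_t\rangle\le\theta_t$ for all $t$. Then for all $\lambda\in(0,\frac12]$,

$$\sum_t\big(\langle x_t,g_t\rangle-\theta_t\big)\le\frac{2\alpha(1+P_T^u)}\lambda+\lambda\sum_{t\ge2}|\theta_t-\theta_{t-1}|.$$

*Proof.* Let $s_t=\theta_t-\langle u_t,g_t\rangle\ge0$. We have $|\langle u_1,h_1\rangle|\le1$, and for $t\ge2$,

$$|\langle u_t,h_t\rangle|\le|\theta_t-\theta_{t-1}|+s_t+s_{t-1}+\|u_t-u_{t-1}\|_1.$$

Substitute this into Definition 1 and subtract $\sum_ts_t$ from both sides. The slack terms contribute at most $(2\lambda-1)\sum_ts_t\le0$. The term $\lambda(1+P_T^u)$ is at most $\alpha(1+P_T^u)/\lambda$. ∎

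We next outline the lower bound, which is proved in Appendix C. The rows form two blocks, one for each possible output of a secret function $f$. In episode $k$, a small column $D_k/H$ charges the rows that spell out an input $z^k$. The opponent then has two options.

- If the player puts noticeable mass on those rows, the opponent plays this column. Over $H$ rounds it costs her $1/\mathrm{poly}(m)$.
- If she avoids those rows, the opponent plays once a mixture that charges block $f(z^k)$. Unless she can predict $f(z^k)$, this also costs $1/\mathrm{poly}(m)$.

The other block always contains a strategy that loses nothing, so the value is zero. Each episode takes $3H$ rounds and uses drift $O(1/H)$. Hence $S\approx T/H^2$, and the regret is about $T/H\approx\sqrt{TS}$, up to $\mathrm{poly}(m)$ factors.

## 6 Discussions and Future Directions

For a fixed game, an efficient player secures the value up to logarithmic regret. Drift creates a polynomial gap between what her observations permit and what she can compute.

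Our rates are tight only up to factors polynomial in the game size and $\log T$, and the best dependence on $m$ is open. We also do not know whether one-way functions alone suffice for Theorem 6. Finally, our lower bounds use an opponent who does not cooperate, so they do not settle the tightness of (1) in self-play. It would be valuable to combine Theorem 3 with the self-play bounds of ZZLZ on individual regret and duality gap in a single algorithm.

## A Verifying the DRVC Property

### A.1 Base-learners

**Lemma 11.** For all $u_1,\dots,u_T\in\Delta_m$,

$$L_{\lambda/2}(\mathcal B(\lambda))\le\sum_t\phi_t(u_t)+M(1+P_T^u)+3.$$

*Proof.* Define

$$\Phi_t=\mathbb E\min_x\{F_t(x)+\langle x,\xi\rangle\},\qquad\Psi_t(\xi)=\min_x\{F_t(x)+\phi_t(x)+\langle x,\xi\rangle\}.$$

We pass from $\Phi_t$ to $\Phi_{t+1}$ in three steps.

*Adding the forecast.* Evaluating the objective of $\Phi_t$ at $X_t(\xi)$ gives

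$$\mathbb E\,G_t(\xi)\ge\Phi_t+\langle x_t,g_{t-1}\rangle.\tag{2}$$

*Adding the forecast error.* Since $\phi_t(x)=\langle x,g_{t-1}\rangle+\max_{|s-1|\le\lambda}s\langle x,h_t\rangle$, we have

$$\Psi_t(\xi)\ge\max_{|s-1|\le\lambda}k(s),\qquad\text{where }k(s)=G_t(\xi+sh_t).$$

Let $Z(\xi)=\langle X_t(\xi),h_t\rangle$. The function $k$ is concave, and $Z(\xi+sh_t)$ is a supergradient at $s$. It therefore equals $k'(s)$ for almost every $s$. A concave function on $[a,b]$ satisfies $\int_a^b|k'|=2\max k-k(a)-k(b)$. Hence

$$\Psi_t(\xi)-G_t(\xi)\ge\frac12\int_0^{1-\lambda}k'+\frac12\int_0^{1+\lambda}k'+\frac12\int_{1-\lambda}^{1+\lambda}|k'|.$$

For $0\le s\le\frac32$ we have $\|sh_t\|_1\le3m$. The ratio of the densities of $\xi+sh_t$ and $\xi$ thus lies in $[e^{-\lambda/4},e^{\lambda/4}]\subseteq[1-\frac\lambda3,1+\frac\lambda3]$. Writing $Z=Z(\xi)$, we get

$$\mathbb E\,Z(\xi+sh_t)\ge\mathbb EZ-\tfrac\lambda3\mathbb E|Z|,\qquad\mathbb E|Z(\xi+sh_t)|\ge(1-\tfrac\lambda3)\mathbb E|Z|.$$

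By Fubini's theorem, Jensen's inequality and $\lambda\le\frac12$,

$$\mathbb E\Psi_t-\mathbb EG_t\ge\mathbb EZ+\Big(\lambda-\frac\lambda3-\frac{\lambda^2}3\Big)\mathbb E|Z|\ge\langle x_t,h_t\rangle+\frac\lambda2|\langle x_t,h_t\rangle|.\tag{3}$$

*Letting the comparator move.* We have $F_{t+1}(x)=\min_u\{F_t(u)+\phi_t(u)+M\|x-u\|_1\}$. For $x,u\in\Delta_m$,

$$M\|x-u\|_1+\langle x-u,\xi\rangle\ge-2(\|\xi\|_\infty-M)_+.$$

Also $\mathbb E(\|\xi\|_\infty-M)_+\le m\sigma e^{-M/\sigma}=1/T$. Therefore

$$\Phi_{t+1}\ge\mathbb E\Psi_t-2/T.\tag{4}$$

Summing (2)–(4) over $t$ gives $L_{\lambda/2}\le\Phi_{T+1}-\Phi_1+2$. Since $F_1=0$, we have $-\Phi_1\le\mathbb E\|\xi\|_\infty\le M+1$. Since $\mathbb E\xi=0$, we have $\Phi_{T+1}\le F_{T+1}(u_T)\le\sum_t\phi_t(u_t)+MP_T^u$. ∎

### A.2 Meta-algorithm

**Lemma 12.** Consider $\mathrm{Mix}(\pi,\eta,\lambda,\gamma)$ with $0\le\lambda\le1$. Suppose that in round $t$ the numbers $a_i=\ell_{t,i}-c_{t,i}+\lambda\varepsilon_{t,i}$ lie in an interval of length $\rho\le1/\eta$. Then for every advisor $i$,

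$$\ell_t+(\lambda-2\eta\rho)\varepsilon_t\le\ell_{t,i}+\lambda\varepsilon_{t,i}+\frac1\eta\ln\frac{w'_{t,i}}{w_{t,i}}.$$

*Proof.* The right side equals

$$-\frac1\eta\ln\sum_jw_{t,j}e^{-\eta(c_{t,j}+a_j)}=\frac1\eta\ln\mathbb E_{q_t}e^{\eta c}-\frac1\eta\ln\mathbb E_{q_t}e^{-\eta a}.$$

The first term is at least $c_t$ by Jensen's inequality. Let $\bar a=\mathbb E_{q_t}a=\ell_t-c_t+\lambda\varepsilon_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$-\frac1\eta\ln\mathbb E_{q_t}e^{-\eta a}\ge\bar a-\eta\,\mathrm{Var}_{q_t}(a).$$

Finally, $|a_j|\le2\varepsilon_{t,j}$ gives $\mathrm{Var}_{q_t}(a)=\mathbb E_{q_t}[a(a-\bar a)]\le2\rho\varepsilon_t$. ∎

**Lemma 13.** For every default advisor, Algorithm 1 satisfies DRVC with $\alpha=O(m\log(mT))$. It also satisfies $\sum_t\langle x_t,g_t\rangle\le L_{1/4}(\mathcal M_0)+128J$.

*Proof.* Apply Lemma 12 to $\mathcal M_j$ with $\rho=8$, so that $2\eta\rho=\lambda_j/4$. Since $\gamma=0$, the logarithms telescope to at most $\ln(1/\pi_i)$. With $\lambda_0=1$, we obtain

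$$L_{\lambda_j/4}(\mathcal M_j)\le\min\Big\{L_{\lambda_{j-1}/4}(\mathcal M_{j-1})+128,\ \ L_{\lambda_j/2}(\mathcal B(\lambda_j))+\frac{64j}{\lambda_j}\Big\}.$$

The player's loss is at most $L_{\lambda_J/4}(\mathcal M_J)$. Using the first bound $J$ times proves the second claim.

For $\lambda\in[1/T,\frac12]$, choose $j$ with $\lambda/2<\lambda_j\le\lambda$. Use the first bound down to level $j$, then the second bound, then Lemma 11. This gives DRVC, because $M=O(m\log(mT)/\lambda_j)$. For $\lambda<1/T$, DRVC is trivial once $\alpha\ge2$. ∎

### A.3 Efficient Implementation

Almost everywhere $X_t=\nabla G_t$. Integration by parts gives

$$\mathbb E[X_t(\xi)]=\sigma^{-1}\,\mathbb E[G_t(\xi)\,\mathrm{sign}(\xi)].$$

The function $G_t$ is computed by a linear program. It is 1-Lipschitz in $\|\cdot\|_\infty$ and is bounded in absolute value by $2T+\|\xi\|_\infty$. We may therefore truncate the magnitudes $|\xi_i|$ at a polynomial level and round them to polynomially many bits, with any desired inverse-polynomial bias.

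Average polynomially many fresh samples and project the result onto $\Delta_m$. By Hoeffding's inequality, the estimate has $\ell_1$ error at most $1/T$, except with conditional probability $1/(JT^2)$. By a union bound, all estimates for $\mathcal B(\lambda_1),\dots,\mathcal B(\lambda_J)$ are this accurate with probability at least $1-1/T$.

Each base-learner uses its estimate in all four outputs, so it remains an advisor. On the event above, Lemma 11 holds with an extra additive $2$, and Lemma 13 follows as before. Evaluating the weights of Mix to polynomially many bits changes the total loss by $O(1)$.

## B Proof of Theorem 3 and Corollary 4

Work on the event of Appendix A.3, where DRVC holds with $\alpha=O(m\log(mT))$.

**The bound in terms of $P_T$.** In Lemma 10, take $\theta_t=v_t$ and let $u_t=x_t^*$ attain the minimum defining $P_T$. Optimizing $\lambda\in(0,\frac12]$ gives

$$R_T=O\Big(\alpha(1+P_T)+\sqrt{\alpha(1+P_T)\textstyle\sum_{t\ge2}|v_t-v_{t-1}|}\Big).$$

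The last sum is at most $S_T$. This proves the first bound and Corollary 4.

**The other two bounds.** Let $B_1,\dots,B_T$ be a sequence of matrices that is constant on each of $K$ intervals, and let $E=\sum_t\|A_t-B_t\|$. On each interval, let $u_t$ be a fixed minimax strategy of $B_t$. Then

$$\langle u_t,g_t\rangle\le v(B_t)+\|A_t-B_t\|\le v_t+2\|A_t-B_t\|=:\theta_t.$$

We have $1+P_T^u\le2K$ and $\sum_{t\ge2}|\theta_t-\theta_{t-1}|\le S_T+4E$. Lemma 10 with $\lambda=\frac12$ yields

$$R_T\le8\alpha K+S_T/2+4E.$$

Taking $B_t=\bar A$ gives $R_T\le8\alpha+5W_T$.

Next, split the horizon into $K=\min\{T,\lceil\sqrt{T(1+S_T)}\rceil\}$ intervals of length at most $2T/K$. Let $B_t$ be the first matrix of its interval. Then $E\le2TS_T/K$, and $E=0$ if $K=T$. Since $S_T\le2T$, we get $R_T=O(\alpha\sqrt{T(1+S_T)})$.

**Regret against a fixed strategy.** DRVC bounds this regret by $\alpha/\lambda+2\lambda T$. It is also at most $2T$. Hence it is $O(\sqrt{\alpha T})$. ∎

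## C Proofs of the Lower Bounds

### C.1 The Converse in Theorem 8

We may assume $P\le S$, since lowering $P$ to $S$ leaves $\mathcal R_*$ unchanged. We may also assume $m=n=2$, since rows and columns can be duplicated.

Let $\delta=S/(2T)$ and $K=\lfloor PT/S\rfloor\in[1,T]$. Split the horizon into $K$ intervals, each of length at least $T/(2K)$. Draw independent uniform signs $b_1,\dots,b_T$. On each interval $I$, set $z_t=-\delta\,\mathrm{sign}(\sum_{s\in I}b_s)$. Index rows and columns by $i,b\in\{\pm1\}$, and let

$$A_t(i,b)=\tfrac12\big(b(i-z_t)+z_tb_t\big).$$

The value of $A_t$ is $z_tb_t/2$. An equilibrium consists of the row distribution with mean $z_t$ and the uniform column distribution. Thus $P_T\le2\delta K\le P$.

Each $A_t$ is within $\delta\le\frac12$ of the matrix $(ib/2)$. So its entries lie in $[-1,1]$, any two matrices differ by at most $S/T$, and $W_T\le S\le W$.

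The opponent plays column $b_t$. The loss of row $i$ is then $ib_t/2$. Everything the player has observed before round $t$, including the opponent's strategies, is independent of $b_t$. Her expected loss is therefore zero. Khintchine's inequality, $\mathbb E|\sum_{s\in I}b_s|\ge\sqrt{|I|/2}$, gives

$$\mathbb E[R_T]=\frac\delta2\sum_I\mathbb E\Big|\sum_{s\in I}b_s\Big|\ge\frac\delta4\sqrt{TK}\ge\frac{\sqrt{SP}}{12}.$$

Some fixed choice of signs attains this bound. ∎

### C.2 Hiding a Formula in a Game

Fix a set of $Q$ *atoms* that contains $2N$ *literals* $(i,b)\in[N]\times\{0,1\}$ and a further atom $\bot$. Let $K\le2^N$. For $k\in[K]$, let $z^k\in\{0,1\}^N$ be the binary expansion of $k-1$. Let $\Lambda_k=\{(i,z_i^k):i\in[N]\}$ be its set of true literals.

A *rule* is a pair $(a,\Gamma)$, where $a$ is an atom other than a literal and $\Gamma$ is a nonempty set of atoms not containing $a$. Given a set of rules, a *derivation* of an atom from $\Lambda_k$ is a finite tree labelled by atoms such that:

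- the root is labelled by that atom, and every leaf is labelled by an element of $\Lambda_k$;
- for every internal node, its label $a$ and its children's distinct labels $\Gamma$ form a rule.

Two rule sets $\Sigma_0,\Sigma_1$ *encode* $\beta\in\{0,1\}^K$ if the following holds for every $k$. In $\Sigma_{\beta_k}$, the atom $\bot$ has a derivation from $\Lambda_k$ with at most $Q$ nodes. In $\Sigma_{1-\beta_k}$, it has no derivation from $\Lambda_k$.

Given such an encoding, we build a game with $m=2Q$ rows $(b,a)$, where $b\in\{0,1\}$ and $a$ is an atom. We describe columns as linear functions of $x\in\Delta_m$. Put

$$\mu_b(x)=\sum_ax_{b,a},\qquad D_{k,b}(x)=\sum_{a\in\Lambda_k}x_{b,a},\qquad D_k=D_{k,0}+D_{k,1}.$$

The *fixed columns* are the zero column and, for each $b$:

- the column $\mu_b(x)/Q-x_{b,\bot}$;
- the column $-x_{b,a}$ for each literal $a$;
- the column $x_{b,a}-\sum_{a'\in\Gamma}x_{b,a'}$ for each rule $(a,\Gamma)\in\Sigma_b$.

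For $\tau\in[0,1]$, the matrix $A(k,\tau)$ consists of these columns and one *moving column* $\tau D_k$. All its entries lie in $[-1,1]$. It has $|\Sigma_0|+|\Sigma_1|+4N+4$ columns, and we may pad it with more zero columns.

**Lemma 14.** The game $A(k,\tau)$ has value zero. The zero column is a maximin strategy, and there is a minimax strategy that does not depend on $\tau$.

*Proof.* The zero column guarantees the opponent zero. Let $b=1-\beta_k$, and let $\mathcal N$ be the set of atoms with no derivation from $\Lambda_k$ in $\Sigma_b$. This set contains $\bot$ and is disjoint from $\Lambda_k$. Let $x$ be uniform on $\{b\}\times\mathcal N$. We check that every column is nonpositive at $x$.

The moving column and all columns of the other block vanish. The columns $-x_{b,a}$ are nonpositive, and $\mu_b(x)/Q-x_{b,\bot}=1/Q-1/|\mathcal N|\le0$. Consider a rule $(a,\Gamma)\in\Sigma_b$. If $a\notin\mathcal N$, then $x_{b,a}=0$. If $a\in\mathcal N$, then some $a'\in\Gamma$ also lies in $\mathcal N$, and $x_{b,a'}=x_{b,a}$. In both cases the rule's column is nonpositive. ∎

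**Lemma 15.** Let $\psi_{k,b}=\mu_b/Q^3-D_{k,b}/Q$. Then $\psi_{k,\beta_k}$ is a convex combination of the fixed columns.

*Proof.* Let $b=\beta_k$, and take a derivation of $\bot$ in $\Sigma_b$ with at most $Q$ nodes. Add the rule columns of its internal nodes. The sum telescopes to

$$x_{b,\bot}-\sum_{a\in\Lambda_k}n_ax_{b,a},$$

where $n_a\le Q$ is the number of leaves labelled $a$. Now add the column $\mu_b/Q-x_{b,\bot}$, and add $Q-n_a$ copies of $-x_{b,a}$ for each $a\in\Lambda_k$. The total is $\mu_b/Q-QD_{k,b}=Q^2\psi_{k,b}$.

We have used at most $Q+1+NQ\le Q^2$ columns, since $2N+1\le Q$. Pad the sum with zero columns and divide by $Q^2$. ∎

The mixture in Lemma 15 depends on the hidden rules, but its loss vector depends only on $k$ and $\beta_k$. The player's observations can therefore be simulated from $\beta$ alone.

### C.3 The Hard Instances

Let $U=\min\{P,W,\sqrt{TS}\}$. If $P\le S$, then $\mathcal R_{\rm poly}\le2\mathcal R_*$. If $P>S$, then $\mathcal R_{\rm poly}\le2U$. Appendix C.1 already gives regret $\mathcal R_*/12\ge1/12$. It therefore suffices to prove the lower bound $U/(12m^3)$ when $U\ge6$. Set

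$$K=\lfloor U/6\rfloor\ge U/12,\qquad H=\lfloor T/(3K)\rfloor\ge T/(6K).$$

**The matrices.** There are $K$ episodes of $3H$ rounds each. In round $i$ of episode $k$, the matrix is

$$A\big(k,\ \min\{i,H,3H-i\}/H^2\big).$$

After the last episode the matrix stays fixed. Consecutive matrices differ by at most $1/H^2\le U^2/T^2\le S/T$. Any two matrices differ by at most $1/H$, so $W_T\le T/H\le6K\le W$. By Lemma 14, $P_T\le2K\le P$. The sequence is thus within budget.

**The loss vectors.** The following procedure takes $\beta$ as its input and never uses the rules. In round $t$, it runs $m(16Q^3T)^2$ independent copies of the player on $g_1,\dots,g_{t-1}$. Let $\hat x_t$ be the average of their next strategies.

It sets $g_t=0$ except in the middle $H$ rounds of an episode. In those rounds of episode $k$ it acts as follows.

- If $D_k(\hat x_t)>1/(2Q^2)$, it sets $g_t=D_k/H$, which is the moving column.
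- Otherwise it *strikes*. It sets $g_t=\psi_{k,\beta_k}$ and uses zero loss vectors for the rest of the episode.

The procedure outputs $Y=\sum_t\langle\hat x_t,g_t\rangle\in[-T,T]$.

**Lemma 16.**

(a) If $\beta$ is uniform on $\{0,1\}^K$, then $\mathbb E[Y]\ge K/(4Q^3)$.

(b) Let $\beta$ have any distribution. Suppose every $\beta$ in its support has an encoding whose game has at most $n$ columns. Then some $m\times n$ instance within budget has $\mathbb E[R_T]\ge\mathbb E[Y]-1/(16Q^3)$.

*Proof.* (a) An episode without a strike contributes at least $1/(2Q^2)$ to $Y$. In an episode with a strike, the earlier rounds contribute nonnegative amounts. The procedure does not read $\beta_k$ before it strikes in episode $k$. So $\beta_k$ is uniform given the history up to and including $\hat x_t$. The conditional mean of the strike's contribution is

$$\frac{\psi_{k,0}(\hat x_t)+\psi_{k,1}(\hat x_t)}2=\frac1{2Q^3}-\frac{D_k(\hat x_t)}{2Q}\ge\frac1{4Q^3}.$$

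Summing over episodes proves (a).

(b) By Lemma 15, every outcome $g_1,\dots,g_T$ of the procedure is the feedback of an instance within budget. All values are zero. The player's expected regret on that fixed instance is therefore $\sum_t\langle\bar x_t,g_t\rangle$, where $\bar x_t$ is her mean strategy after seeing $g_1,\dots,g_{t-1}$.

The coordinate variances of a random point of $\Delta_m$ sum to at most one. By Cauchy–Schwarz, $\mathbb E\|\hat x_t-\bar x_t\|_1\le1/(16Q^3T)$. Hence the expected regret, averaged over outcomes, is at least $\mathbb E[Y]-1/(16Q^3)$. Some outcome attains this bound. ∎

### C.4 Proof of Theorem 7

Take $N=J$ and $Q=2N+1$. Let $\Sigma_b$ contain the rule $(\bot,\Lambda_k)$ for each $k$ with $\beta_k=b$. This encodes any $\beta$, with derivations of $N+1$ nodes and $K+4N+4\le n$ columns. Lemma 16 with uniform $\beta$ gives regret at least

$$\frac K{8Q^3}=\frac K{m^3}\ge\frac U{12m^3}.\qquad∎$$

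### C.5 Proof of Theorem 6

For large $N$ we have $K\le T\le2^N$. Draw $f\sim\mathcal F_N$ and put $\beta_k=f(z^k)$.

We first encode $\beta$. Take a formula for $f$ with at most $p(N)$ nodes. Identify its leaves with literals, and assign a separate atom to each gate. The set $\Sigma_1$ contains:

- the rule $(a,\{a',a''\})$ for each AND gate $a$ with inputs $a',a''$;
- the rules $(a,\{a'\})$ and $(a,\{a''\})$ for each OR gate $a$ with inputs $a',a''$;
- the rule $(\bot,\{a\})$ for the output node $a$.

Build $\Sigma_0$ in the same way from the De Morgan formula for $\neg f$. By induction, a gate is derivable from $\Lambda_k$ exactly when it is true on $z^k$. A derivation then follows a subtree of the formula, so it has at most $p(N)+1\le Q$ nodes. Thus $\Sigma_0,\Sigma_1$ encode $\beta$, with at most $4Q+4N+4\le7Q$ columns.

Now consider the following test with oracle access to a function. It queries $z^1,\dots,z^K$ to obtain $\beta$, runs the procedure of Appendix C.3, and accepts with probability $(Y+T)/(2T)$. The player is efficient, and the entries of each $g_t$ are rationals with $O(\log(QT))$ bits. So the test has polynomial size, with any choice of budget for each $N$ hard-wired.

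By Assumption 5, the values of $\mathbb E[Y]$ under pseudorandom and uniform $\beta$ differ by at most $2T$ times a negligible function of $N$. For large $N$ this is at most $1/(16Q^3)$. Both parts of Lemma 16 now give an instance within budget with

$$\mathbb E[R_T]\ge\frac K{4Q^3}-\frac1{8Q^3}\ge\frac K{m^3}\ge\frac U{12m^3}.\qquad∎$$

## D Proof of the Upper Bounds in Theorem 8

In each case we construct a default advisor with

$$L_{1/4}(\mathcal M_0)\le\sum_tv_t+\tilde O(1+S_T).\tag{5}$$

Lemma 13 then gives $R_T=\tilde O(1+S_T)$. The bounds of Appendix B hold for every default advisor. When $P_T\le S_T$, they give $R_T=\tilde O(\sqrt{(1+S_T)(1+P_T)})$. These two bounds prove the theorem.

### D.1 Trees of Advisors

**Lemma 17.** Consider a rooted tree with all leaves at depth $J$ and at most $d$ children per node. Each leaf carries an advisor with $\ell_t=c_t+\varepsilon_t$. Suppose that for every round and every $k\in[J]$, any two leaves with a common ancestor at depth $k-1$ have errors within $\kappa2^{-k}$.

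Then one can place a Mix at each internal node so that, for every sequence of leaves $\nu_1,\dots,\nu_T$,

$$L_{1/4}(\text{root})\le\sum_t\big(c_t(\nu_t)+2\varepsilon_t(\nu_t)\big)+8\kappa J\,(1+\ln(dT))\sum_{k=1}^J2^{-k}n_k.$$

Here $n_k$ is the number of maximal intervals on which the depth-$k$ ancestor of $\nu_t$ is constant.

*Proof.* Let $\lambda^{(k)}=\frac14+\frac k{2J}$, $\rho_k=2\kappa2^{-k}$ and $\eta_k=1/(4J\rho_k)$. A node at depth $k-1$ applies $\mathrm{Mix}(\text{uniform},\eta_k,\lambda^{(k)},1/T)$ to its children.

Their errors are averages of leaf errors, and $a_i=(1+\lambda^{(k)})\varepsilon_{t,i}$. So Lemma 12 applies with $\rho_k$, and $\lambda^{(k)}-2\eta_k\rho_k=\lambda^{(k-1)}$.

All weights are at least $1/(dT)$, and $w'_{t,i}\le w_{t+1,i}/(1-1/T)$. Over any interval, the logarithms in Lemma 12 therefore sum to at most $1+\ln(dT)$.

Let $C_k$ be the sum over $t$ of $\ell_t+\lambda^{(k)}\varepsilon_t$, evaluated at the depth-$k$ ancestor of $\nu_t$. Summing Lemma 12 over each of the $n_k$ intervals gives

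$$C_{k-1}\le C_k+n_k(1+\ln(dT))/\eta_k.$$

Sum over $k$, and use $C_0=L_{1/4}(\text{root})$ and $\lambda^{(J)}\le1$. ∎

Both applications use the same partitions of time. A *level-$k$ epoch* is a maximal interval on which $\lfloor2^{k+1}\sum_{s=2}^t\|A_s-A_{s-1}\|\rfloor$ is constant. These partitions refine one another as $k$ grows. There are at most $1+2^{k+1}S_T$ level-$k$ epochs, and any two matrices in one epoch are within $2^{-k-1}$. Epochs are used only in the analysis.

### D.2 An Efficient Player Who Observes $y_t$

Each leaf guesses how much of the past remains accurate at each scale. It then plays optimistically, in the spirit of O'Donoghue et al. (2021).

**The tree.** A node at depth $k$ is a nonincreasing sequence $(H_1,\dots,H_k)$ of window lengths in $\{0,1,2,4,\dots,2^J\}$. Its children extend it by one entry. Thus $d\le J+2$, and there are $\binom{2J+1}J=O(T^2)$ leaves.

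**The leaf advisors.** Fix a leaf and a round $t$. Let $I_k=\{s\ge1:t-H_k\le s<t\}$. For $0\le k\le J$, define

$$\mathcal K_k=\big\{B\in[-1,1]^{m\times n}:\ \|By_s-g_s\|_\infty\le2^{-i}\text{ for all }i\in[k],\ s\in I_i\big\}.$$

Let $\mathcal K$ be the last nonempty set in this decreasing sequence. The leaf minimizes $\max_j(x^\top B)_j$ over $x\in\Delta_m$ and $B\in\mathcal K$. It announces an optimal $x$ as $x_t$ and the optimal value as $c_t$. Each constraint of $\mathcal K$ involves a single row of $B$. So this is a linear program in the variables $x_i$ and $x_iB_{ij}$.

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Say that level $k$ *covers* round $t$ if $y_t$ is a linear combination of

$$\{y_s:s\in I_k\}\cup\{2^{-J}e_1,\dots,2^{-J}e_n\}$$

with coefficients of $\ell_1$-norm at most $2n$. In that case,

$$\|(B-B')y_t\|_\infty\le4n2^{-k}\qquad\text{for all }B,B'\in\mathcal K_k.\tag{6}$$

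This inequality also holds trivially for $k=0$.

Let $k^\circ\ge0$ be the largest $k$ such that $\mathcal K_k\ne\emptyset$ and levels $1,\dots,k$ all cover round $t$. The leaf reports

$$\varepsilon_t=\max_{B\in\mathcal K_{k^\circ}}\|By_t-g_t\|_\infty,\qquad\ell_t=c_t+\varepsilon_t.$$

Since $\mathcal K\subseteq\mathcal K_{k^\circ}$, we have $\langle x_t,g_t\rangle\le\ell_t$. All these quantities are computed by polynomially many linear programs.

Take two leaves with a common ancestor at depth $k-1$. Either they have the same $k^\circ<k-1$ and equal errors, or both have $k^\circ\ge k-1$. In the second case, (6) at level $k-1$ puts their errors within $8n2^{-k}$. So Lemma 17 applies with $\kappa=8n$.

**The comparator leaves.** In round $t$, let $H_k$ be the largest allowed length that keeps $t-H_k$ inside the current level-$k$ epoch. These lengths are nonincreasing in $k$, so they define a leaf $\nu_t$. For this leaf $A_t\in\mathcal K_J$. Hence $c_t\le v_t$, and (6) gives

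$$\varepsilon_t\le4n2^{-k^\circ}\le4n2^{-J}+\sum_{k=1}^J8n2^{-k}\,\mathbf 1\{\text{level }k\text{ does not cover round }t\}.$$

Split each level-$k$ epoch into *periods* on which $H_k$ is constant. There are at most $p_k=(J+2)(1+2^{k+1}S_T)$ level-$k$ periods. The window $I_k$ always contains all earlier rounds of the current period.

We count uncovered rounds by the determinant argument of Awerbuch and Kleinberg (2008). Consider the largest absolute determinant of $n$ vectors chosen from the $2^{-J}e_j$ and the $y_s$ seen so far in the period. It lies in $[2^{-nJ},1]$. If round $t$ is not covered, then $y_t$ has a coefficient of absolute value above $2$ in a maximizing basis. By Cramer's rule, adding $y_t$ at least doubles the largest determinant. So each period has at most $nJ$ uncovered rounds.

We have $\sum_k2^{-k}p_k=O(J^2(1+S_T))$. It follows that $\sum_t\varepsilon_t(\nu_t)=O(n^2J^3(1+S_T))$. Also $n_k\le\sum_{i\le k}p_i\le Jp_k$. Lemma 17 gives (5) with remainder $O(n^2J^5(1+S_T))$.

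### D.3 A Player with Unlimited Time

Here we apply chaining to the matrices themselves. Let $\mathcal G_k$ be the set of matrices with entries in $[-1,1]\cap2^{-k}\mathbb Z$. Label the root by the zero matrix. A node at depth $k-1$ with label $B$ has one child for each matrix of $\mathcal G_k$ within $3\cdot2^{-k}$ of $B$. Thus $d\le7^{mn}$.

A leaf labelled $B$ announces a minimax strategy of $B$ and the forecast $c_t=v(B)$. It reports

$$\varepsilon_t=\min_{y\in\Delta_n}\|By-g_t\|_\infty,\qquad\ell_t=c_t+\varepsilon_t.$$

This is an advisor, and its error is 1-Lipschitz in $B$. The labels of the leaves below a node at depth $k-1$ are within $6\cdot2^{-k}$ of that node's label. So Lemma 17 applies with $\kappa=12$.

For $k\ge1$, let $B_t^k$ be a nearest point of $\mathcal G_k$ to the first matrix of the current level-$k$ epoch. Put $B_t^0=0$. Then $\|A_t-B_t^k\|\le2^{-k}$ for all $k$. Consecutive labels are therefore within $3\cdot2^{-k}$, so $B_t^0,\dots,B_t^J$ define a path to a leaf $\nu_t$.

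For these leaves, $n_k\le1+2^{k+1}S_T$ and $c_t+2\varepsilon_t\le v_t+3/T$. Lemma 17 gives (5) with remainder $O((mn+J)J^2(1+S_T))$. ∎
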